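\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Performance Metric Elicitation from Admissible Classifiers:\\ Smoothness Separates Polynomial from Exponential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can a practitioner's preferred classifier be found without ever testing one that is known to be needlessly bad? With two classes it can, by binary search along the ROC curve. We answer the question for $k$ classes, where there are $d=k^2-k$ types of error. If the unknown metric is smooth and convex, then $\widetilde O(d^3\log^2(1/\eps))$ comparisons between cost-sensitive Bayes classifiers find an $\eps$-optimal classifier. This holds for every data distribution and every convex model family, and it extends to linear-fractional metrics. Without smoothness the answer changes. We give a $k$-class problem and a family of convex metrics for which any procedure that tests only admissible (Pareto-optimal) classifiers needs $2^{\Omega(k)}$ queries, while $O(k)$ comparisons suffice if dominated classifiers may be tested. Over general model families the worst-case cost at constant accuracy is $2^{\Theta(d)}$, that of exhaustive search. The same separation holds for convex multiobjective optimization with $d$ objectives.
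\end{abstract}

\section{Introduction}

A classifier is tuned for a performance metric, and practitioners can seldom write down the metric they have in mind. Hiranandani, Boodaghians, Mehta and Koyejo~\cite{binary} proposed \emph{metric elicitation}: ask the practitioner (the oracle) which of two classifiers she prefers, and infer her trade-offs from the answers. Their basic algorithm, for two classes, is a binary search over misclassification costs. Each query compares the Bayes classifiers of two cost vectors. Under regularity assumptions on the data, $O(\log\frac1\eps)$ queries find the best classifier for a monotone quasiconcave utility, along with costs that produce it. They left the case of more classes to future work.

\textbf{Admissible Queries:} That binary search tests only \emph{admissible} classifiers, those for which no type of error can be reduced without increasing another. Its multiclass successors gave up this property. To handle general cost matrices, they query classifiers from a ball around the uniformly random one~\cite{multi,fair,quad}. This is harmless when the oracle only looks at confusion matrices. It is hard to defend when a comparison is an A/B test, because both classifiers are then applied to real people. Classical decision theory says that one never needs to \emph{use} an inadmissible rule~\cite{wald}. We ask whether one ever needs to \emph{test} one.

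\textbf{Example:} A hospital sorts patients into $k$ levels of urgency, and its board judges two triage rules after running each for a month. The hospital can justify trying a rule that makes more errors of one kind and fewer of another. It cannot justify trying a rule when it already has one that makes fewer errors of every kind. How many trials does this restriction cost?

With two classes, the admissible confusion matrices form a curve on which the metric is unimodal. With more classes they can form a branching set of low dimension. Comparisons within this set reveal only part of the gradient of the metric, so they do not supply the cuts that convex optimization relies on. We show that smoothness of the metric decides whether this obstacle can be overcome.

\noindent We prove the following.
\begin{itemize}
\item For smooth convex metrics, $\widetilde O(d^3\log^2\frac1\eps)$ comparisons between admissible classifiers suffice. No parametric form and no assumption on the distribution is needed. Linear-fractional metrics are covered too, with a polylogarithmic dependence on their conditioning (Theorem~\ref{thm:upper}).
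\item For nonsmooth convex metrics, admissible queries can be exponentially weaker than arbitrary ones, even if the oracle reports exact values (Theorem~\ref{thm:lower}). For general model families, exhaustive search is optimal up to the constant in the exponent (Corollary~\ref{cor:tight}).
\item The number of comparisons in Theorem~\ref{thm:upper} does not depend on the curvature $\beta$ of the metric. The noise it tolerates is proportional to $1/\beta$, and this dependence is necessary (Theorem~\ref{thm:noise}).
\end{itemize}
Our results concern the number of queries. The procedure of Theorem~\ref{thm:upper} is not computationally efficient.

\section{Background}

Let $(X,Y)$ be an input and a label from $k\ge2$ classes, and let $\eta_i(x)=\mathbb P(Y=i\mid X=x)$. A classifier $h$, possibly randomized, has confusion matrix $c_{ij}(h)=\mathbb P(Y=i,h(X)=j)$. The row sums do not depend on $h$. We therefore keep only the $d=k^2-k$ off-diagonal entries, which form the \emph{error vector} $c(h)\in\R^d$.

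We fix a model family that is closed under random mixtures, for instance the family of all classifiers. Its set $\C$ of error vectors is assumed closed and known. Our upper bound uses only that
\[
\C \text{ is a nonempty compact convex subset of } \{c\in\R^d: c\ge0,\ \|c\|\le1\}.
\]
Throughout, $\|\cdot\|$ is the $\ell_1$ norm, vectors are compared coordinatewise, and $x=x_+-x_-$ is the split into positive and negative parts. A metric $\phi$ is a loss, so smaller values are better. This reverses the sign convention of~\cite{binary}.

\subsection{Types of Performance Metrics}

\begin{definition}
A \emph{convex metric} is a convex, $1$-Lipschitz function $\phi:\R^d\to\R$ that is nondecreasing in every coordinate.
\end{definition}

\begin{example}
A practitioner who considers several cost vectors $\theta^1,\theta^2,\ldots\in[0,1]^d$ plausible may use the \emph{worst-case cost} $\max_j\langle\theta^j,c\rangle$. This is a convex metric, and in general it is not differentiable.
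\end{example}

\begin{definition}\label{def:smooth}
Let $\beta,\kappa\ge1$. A \emph{$(\beta,\kappa)$-smooth metric} is a function $\phi$, differentiable on a neighborhood of $\C$, such that for all $v,y\in\C$ we have $\nabla\phi(v)\in[0,1]^d$ and
\begin{align}
|\phi(y)-\phi(v)-\langle\nabla\phi(v),y-v\rangle|&\le\beta\|y-v\|^2,\label{eq:smooth}\\
\phi(v)-\phi(y)&\le\kappa\max\{\langle\nabla\phi(v),v-y\rangle,0\}.\label{eq:pseudo}
\end{align}
\end{definition}
Such a metric is monotone and $1$-Lipschitz on $\C$. Condition~\eqref{eq:pseudo} is a quantitative form of pseudoconvexity.

\begin{example}
A convex metric with Lipschitz gradient qualifies with $\kappa=1$. Next let $\phi=P/Q$, with $P,Q$ affine and $Q>0$ on $\C$. Then
\[
\langle\nabla\phi(v),v-y\rangle=\frac{Q(y)}{Q(v)}\big(\phi(v)-\phi(y)\big).
\]
Hence a linear-fractional metric with nonnegative gradient qualifies after rescaling, with $\kappa=\max_\C Q/\min_\C Q$. The $F$-measure and Jaccard losses are of this type.
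\end{example}

\subsection{Bayes Optimal and Admissible Classifiers}

A vector $c\in\C$ is \emph{dominated} if $c'\le c$ for some other $c'\in\C$, and \emph{admissible} otherwise. Every $c\in\C$ lies above an admissible vector: minimize the sum of the coordinates over $\{c'\in\C:c'\le c\}$.

A vector is \emph{Bayes} for costs $\theta$ if it minimizes $\langle\theta,\cdot\rangle$ over $\C$. A Bayes vector for strictly positive costs is admissible. We use the same words for the corresponding classifiers. When all classifiers are allowed, a Bayes classifier predicts a label $j$ that minimizes $\sum_{i\ne j}\theta_{ij}\eta_i(x)$, and it randomizes only on ties.

\subsection{Problem Setup}

\begin{definition}[Oracle query~\cite{binary}]
Given $c,c'\in\C$, the oracle says whether $\phi(c)<\phi(c')$. An oracle with noise $\eps_\Omega\ge0$ may answer arbitrarily when $|\phi(c)-\phi(c')|<\eps_\Omega$.
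\end{definition}
We call $c$ the winner if the answer is yes, and $c'$ the winner otherwise. In both cases
\begin{equation}\label{eq:winner}
\phi(\text{winner})\le\phi(\text{loser})+\eps_\Omega.
\end{equation}

\begin{definition}[Admissible elicitation]
A procedure is \emph{admissible} if all the vectors it shows to the oracle are admissible, whatever answers it receives. Its task is to return an \emph{$\eps$-optimal} vector, that is, some $\hat c\in\C$ with $\phi(\hat c)\le\min_\C\phi+\eps$.
\end{definition}

As in Theorem~1 of~\cite{binary}, our procedure also returns costs for which $\hat c$ is Bayes. One cannot ask an admissible procedure to recover all of $\phi$. For example, if a perfect classifier exists, then its error vector is the only admissible one.

\section{Confusion Matrices}

The following example shows what is new beyond the plane.

\begin{example}\label{ex:tripod}
Up to translation and scaling, let $\C$ be the convex hull of $0$, $(-1,2,2)$, $(2,-1,2)$ and $(2,2,-1)$. The sum of any two of the last three vectors is positive, so a mixture that uses two of them is dominated. The admissible set consists of three segments that meet at $0$. Inside a segment, local comparisons see only one of three directional derivatives.
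\end{example}

\subsection{Anchors, Probes and a Centerpoint Theorem}

To learn whether $y$ might improve on $v$, one would like to step from $v$ toward $y$. Such a step may leave the admissible set. We take it anyway, and then pass to an admissible vector that is almost as good in every coordinate.

Fix $\gamma\in(0,\frac12]$ and $t\in(0,1]$, and let $\psi(c)=\sum_{i=1}^d(c_i+c_i^2/2)$. For $\theta\in[0,1]^d$ and $z\in\C$, define
\[
v(\theta)=\argmin_{c\in\C}\ \langle\theta,c\rangle+\gamma\psi(c),
\qquad
\Pi(z)=\argmin_{c\in\C}\ \|(c-z)_+\|+\gamma t\,\psi(c).
\]
We call $v=v(\theta)$ the \emph{anchor}. The \emph{probe} of $y\in\C$ at $\theta$ is the vector $u=u(\theta,y)$ defined by
\[
v+tu=\Pi\big(v+t(y-v)\big).
\]

\begin{lemma}\label{lem:probe}
The probe depends continuously on $\theta$. The vectors $v$ and $v+tu$ are Bayes for strictly positive costs; for $v$, these can be taken to be $w=\theta+\gamma\nabla\psi(v)$. Moreover,
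\[
\text{(a) } \|(u-(y-v))_+\|\le2\gamma,\qquad
\text{(b) } \|u\|\le 5/\gamma,\qquad
\text{(c) } \langle\theta,u\rangle\ge-4\gamma.
\]
\end{lemma}

By (a) and \eqref{eq:pseudo}, if the metric does not decrease appreciably along the probe, then $y$ is not appreciably better than $v$. We want an anchor at which this happens for many candidates $y$, whatever the unknown gradient is.

\begin{prop}[Centerpoint]\label{prop:center}
For every nonempty finite $S\subseteq\C$ there is $\theta\in[0,1]^d$ such that
\[
\#\{y\in S:\langle g,u(\theta,y)\rangle\ge-4\gamma\}\ \ge\ \frac{|S|}{d+1}\qquad\text{for all } g\in[0,1]^d.
\]
\end{prop}
We call such a $\theta$ \emph{central} for $S$.

\subsection{A Classification Problem with Many Branches}\label{sec:hardproblem}

Branching also occurs when all classifiers are allowed. Take the classes $0,1,\dots,n$. Let $X$ be uniform on $[n]=\{1,\dots,n\}$, and given $X=i$ let $Y$ be $i$ or $0$ with equal probability. Thus $0$ is a background class that resembles each of the others. Write $h_{ij}$ for the probability of predicting $j$ on input $i$. The errors are
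\begin{equation}\label{eq:errors}
c_{ij}=\frac{h_{ij}}{2n}\quad(i\in[n],\ 0\le j\le n,\ j\ne i),
\qquad
c_{0j}=\frac1{2n}\sum_{i\in[n]}h_{ij}\quad(j\in[n]).
\end{equation}

\begin{prop}\label{prop:acyclic}
If $c$ is admissible for this problem, then the directed graph on $[n]$ with edges $\{(i,j):i\ne j,\ c_{ij}>0\}$ has no directed cycle.
\end{prop}

\section{Algorithms}\label{sec:alg}

At a central anchor, a $1/(d+1)$ fraction of the candidates can safely be discarded. It remains to find out which ones. There are exponentially many candidates, so we sort a short list of probes and draw conclusions about the others.

Given $\eps\in(0,1)$, $\beta$ and $\kappa$, set
\begin{equation}\label{eq:params}
\begin{gathered}
\gamma=\frac{\eps}{12\kappa(d+1)},\qquad R=\frac5\gamma,\qquad m=\Big\lceil4d\log_2\frac{dR}{\gamma}\Big\rceil,\qquad M=\lceil8m\log_2m\rceil,\\
\delta=\frac{\gamma}{2mM},\qquad t=\frac{\delta}{4\beta R^2}.
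\end{gathered}
\end{equation}
For a possibly empty sequence $A=(a_1,\dots,a_j)$ in $\R^d$, put $a_0=0$ and
\[
Z(A)=\Big\{\sum_{i=1}^j\alpha_i(a_i-a_{i-1})+e\ :\ \alpha_i\in[0,2],\ \|e\|\le\gamma\Big\}.
\]
If $g\in[0,1]^d$ and $\langle g,\cdot\rangle$ increases along $0,a_1,\dots,a_j$, then it is nearly nonnegative on all of $Z(A)$. The next two lemmas say that short sequences account for many probes. The first adapts the pigeonhole argument of Kane, Lovett, Moran and Zhang~\cite{klmz}, and the second is a sample compression bound~\cite{lw}.

\begin{lemma}\label{lem:compress}
Every finite sequence of vectors of norm at most $R$ has a subsequence $A$ of length at most $m$ such that $Z(A)$ contains the whole sequence.
\end{lemma}

\begin{lemma}\label{lem:list}
Every nonempty finite multiset $U\subset\R^d$ has a list of $M$ of its elements, repetitions allowed, with the following property. If $A$ and $B$ are sequences of at most $m$ entries of the list, and $Z(A)\cup Z(B)$ contains the whole list, then it contains at least half of $U$.
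\end{lemma}
We call such a list \emph{representative}. Choosing one requires no queries.

\begin{algorithm}[t]
\caption{Screening at an Anchor}\label{alg:screen}
\begin{algorithmic}[1]
\STATE \textbf{Input:} candidates $S$ and a central $\theta$. Write $v=v(\theta)$ and $u_y=u(\theta,y)$.
\STATE \textbf{Initialize:} $U=S$ and $G=[0,1]^d$.
\FOR{$\lceil\log_2(2d+2)\rceil$ passes, or until $U$ is empty}
\STATE Take a representative list for the multiset $(u_y)_{y\in U}$, and add one entry $0$.
\STATE Merge sort the $M+1$ entries, winners first. To compare $u$ with $u'$, show $v+tu$ and $v+tu'$ to the oracle.
\STATE Whenever $u$ beats $u'$, intersect $G$ with $\{g:\langle g,u'-u\rangle\ge-\delta\}$.
\STATE Apply Lemma~\ref{lem:compress} to the entries after the added $0$, in order, to get $A$. Apply it to the entries before the added $0$, in reverse order, to get $B$.
\STATE Remove from $U$ every $y$ with $u_y\in Z(A)\cup Z(B)$.
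\ENDFOR
\STATE \textbf{Output:} $D=\{y\in S:\langle g,u_y\rangle\ge-(6d+4)\gamma\text{ for all }g\in G\}$.
\end{algorithmic}
\end{algorithm}

\textbf{Algorithm~\ref{alg:screen}.} \emph{Discarding candidates without learning the gradient:} The set $G$ holds the gradients at $v$ that agree with the answers. As Example~\ref{ex:tripod} shows, $G$ may stay large however many queries we make. The algorithm therefore discards a candidate only when every member of $G$ allows it. This cautious rule still makes progress.

\begin{prop}\label{prop:screen}
Let $\phi$ be $(\beta,\kappa)$-smooth and $\eps_\Omega\le t\delta/2$. The output of Algorithm~\ref{alg:screen} satisfies $|D|\ge|S|/(2d+2)$, and $\phi(v)\le\phi(y)+\eps/2$ for every $y\in D$.
\end{prop}

\section{Metric Elicitation}

\subsection{Eliciting Smooth Metrics}

Algorithm~\ref{alg:elicit} screens a net of $\C$ until no candidate remains. The candidates may be dominated, since they are never shown to the oracle.

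\begin{algorithm}[t]
\caption{Admissible Elicitation}\label{alg:elicit}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\eps,\beta,\kappa$ and the oracle.
\STATE \textbf{Initialize:} $S$ is a maximal subset of $\C$ with pairwise distances greater than $\eps/4$.
\WHILE{$S\ne\emptyset$}
\STATE Choose $\theta$ central for $S$, and record the anchor $v(\theta)$.
\STATE Run Algorithm~\ref{alg:screen} and remove its output from $S$.
\ENDWHILE
\STATE Go through the recorded anchors, comparing each with the winner so far.
\STATE \textbf{Output:} the final winner $\hat c$ and its cost vector $w$ from Lemma~\ref{lem:probe}.
\end{algorithmic}
\end{algorithm}

\subsection{Convex Metrics That Resist Elicitation}\label{sec:hardmetric}

We now build metrics that almost always agree on any given admissible classifier, but have different optima. Take the problem of Section~\ref{sec:hardproblem} with $n=6s$, where $s$ is a positive multiple of $5$.

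Split $[n]$ into $s$ blocks of six labels, and name the labels of each block $1,2,3,1',2',3'$. Each block has nine \emph{arcs}: three arcs $p\to p'$ of length $1$, and six arcs $p'\to q$, with $p\ne q$, of length $0$. This graph is the $3$-fence of~\cite{gjr}. Give every other ordered pair of distinct labels in $[n]$ length $2$, and denote all these lengths by $\ell_{ij}$. Two facts will be used.
\begin{itemize}
\item[(F1)] \emph{Every directed cycle on $[n]$ has length at least $2$.} A cycle either uses a pair of length $2$, or it stays on the arcs of one block and uses at least two arcs $p\to p'$.
\item[(F2)] \emph{An acyclic graph omits at least two of the nine arcs of each block.} Indeed, no arc belongs to all three cycles $p\to p'\to q\to q'\to p$.
\end{itemize}

The oracle's hidden parameter is a choice $\sigma=(\sigma_1,\dots,\sigma_s)$ of one arc from each block. For $c\in\C$, let
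\begin{equation}\label{eq:hard}
\phi_0(c)=\frac14\sum_{i\ne j\in[n]}\ell_{ij}c_{ij},
\qquad
\phi_\sigma(c)=\phi_0(c)-\frac12\min_{I}\sum_{l\in I}c_{\sigma_l},
\end{equation}
where $I$ ranges over the subsets of $[s]$ of size $s/5$. The second term is a discount that applies only to classifiers that use more than four fifths of the hidden arcs. By (F2), an admissible classifier chosen without knowledge of a random $\sigma$ uses at most seven ninths of them on average.

Formula~\eqref{eq:hard} appears to reward some errors. However, the entries of a feasible confusion matrix are linearly dependent, and (F1) lets us rewrite the formula with nonnegative costs.

\begin{prop}\label{prop:monotone}
For every $\sigma$ there are cost vectors $\theta^{\sigma,I}\in[0,1]^d$ and a constant $\tau_\sigma$ such that $\phi_\sigma(c)=\max_I\langle\theta^{\sigma,I},c\rangle-\tau_\sigma$ for all $c\in\C$.
\end{prop}
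We extend $\phi_\sigma$ to $\R^d$ by this formula. It is then a convex metric, and up to an additive constant it is a worst-case cost.

\section{Guarantees}

\begin{theorem}\label{thm:upper}
Let $\C$ be any feasible set, let $\phi$ be $(\beta,\kappa)$-smooth, and let $\eps\in(0,1)$. With the parameters~\eqref{eq:params}, suppose that
\begin{equation}\label{eq:noise}
\eps_\Omega\le\frac{t\delta}{2}=\frac{\gamma^4}{800\,\beta\,m^2M^2}=\widetilde\Theta\Big(\frac{\eps^4}{\beta\kappa^4d^8}\Big).
\end{equation}
Then Algorithm~\ref{alg:elicit}, which is deterministic, has the following properties.
\begin{itemize}
\item[(i)] It shows only classifiers that are Bayes for strictly positive costs, so it is admissible.
\item[(ii)] It returns an $\eps$-optimal classifier, and costs for which that classifier is Bayes.
\item[(iii)] It makes $O\big(d^3L^2\log d\,\log^2(dL)\big)$ comparisons, where $L=\log(2d\kappa/\eps)$.
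\end{itemize}
\end{theorem}

Sampling error acts as additional noise. Suppose that the empirical and true error vectors of every classifier in the family are within distance $\Delta$, and that Definition~\ref{def:smooth} holds on a convex set containing both feasible sets. Then \eqref{eq:winner} holds for the empirical vectors with $\eps_\Omega+2\Delta$ in place of $\eps_\Omega$, and the proof uses nothing else about the oracle. If $\eps_\Omega+2\Delta$ obeys \eqref{eq:noise}, running the algorithm on the empirical set therefore gives an $(\eps+2\Delta)$-optimal classifier. Every classifier tested minimizes an empirical cost-sensitive risk.

The bound in (iii) does not involve $\beta$, and smooth metrics approximate every convex metric uniformly. One might therefore expect the bound to hold for all convex metrics. It does not.

\begin{theorem}\label{thm:lower}
Consider the problem of Section~\ref{sec:hardmetric}, with $k=6s+1$ classes and all classifiers allowed. Let the oracle's metric be one of the convex metrics $\phi_\sigma$.
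\begin{itemize}
\item[(i)] If arbitrary classifiers may be shown, $9s$ comparisons identify $\sigma$ whenever $\eps_\Omega\le1/(384s)$.
\item[(ii)] Suppose that a randomized admissible procedure makes at most $N$ comparisons and, for every $\sigma$, returns a $\frac1{2000}$-optimal classifier with probability at least $\frac12$. Then
\[
N\ge\tfrac14e^{2s/2025}-1=2^{\Omega(k)}.
\]
This holds even if there is no noise, the oracle reveals the exact value of every classifier shown, and the output may be dominated.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:tight}
Fix $\eps\in(0,\frac1{16000}]$ and let $\eps_\Omega=0$. In the worst case over distributions, model families and convex metrics, admissible elicitation takes $2^{\Theta(d)}=2^{\Theta(k^2)}$ comparisons.
\end{corollary}

The last theorem explains how the two regimes meet. A smooth metric behaves like a nonsmooth one when its curvature is concentrated at a scale that the oracle cannot perceive. For the same reason, it does not help to test classifiers that are dominated by an imperceptible amount.

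\begin{theorem}\label{thm:noise}
Consider the same problem, and let $\beta\ge2500s$, $\rho\ge0$ and $\eps_\Omega>2s/\beta+4\rho$. There are convex $(\beta,1)$-smooth metrics $\phi_{\sigma,\beta}$, and comparison oracles for them with noise $\eps_\Omega$, for which the bound on $N$ in Theorem~\ref{thm:lower}(ii) holds. It holds even for procedures that may show any feasible vector within distance $\rho$ of an admissible one.
\end{theorem}

Thus, for convex metrics, $\eps=1/2000$ and large $\beta$, the worst-case cost of admissible elicitation is polynomial when $\beta\eps_\Omega\le1/\mathrm{poly}(k)$ and exponential when $\beta\eps_\Omega\ge k$. We have not tried to optimize the numerical constants.

\section{Related Work}

Our oracle, noise model and goal come from~\cite{binary}. Later work treats multiclass linear and linear-fractional metrics~\cite{multi}, group-fair metrics~\cite{fair}, and quadratic and polynomial metrics~\cite{quad}. These procedures recover the parameters of the metric and use fewer queries than ours for the linear and quadratic families. They need a parametric family, and for general confusion matrices they query the interior of the feasible set. For a \emph{known} concave or linear-fractional utility, Narasimhan et al.~\cite{nrsa} reduce multiclass learning to cost-sensitive classification.

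With unrestricted queries, smooth convex functions can be minimized with polynomially many comparisons~\cite{karabag}, and $O(d\log(d/\eps))$ comparisons estimate a normal direction~\cite{sx}. Nonsmooth convex functions can be minimized with polynomially many function values~\cite{ny,protasov}; see~\cite{kerger} for a near-quadratic lower bound. These methods perturb a point in all directions, which admissibility forbids. In that setting smoothness is not needed for a polynomial bound, in contrast to Theorem~\ref{thm:lower}.

For linear objectives, Kane et al.~\cite{klmz} and Cohen-Addad et al.~\cite{cohen} show that comparisons within an arbitrary finite set of bounded precision suffice. By adding coordinates, their results cover any fixed finite-dimensional linear space of metrics. Smooth convex metrics lie in no such space. We use their sort-and-infer idea only locally, in Algorithm~\ref{alg:screen}. The proof of Proposition~\ref{prop:center} follows the idea of Greenberg's theorem on supermajority equilibria~\cite{greenberg}. Rusciano~\cite{rusciano} also obtains $1/(d+1)$-centerpoints from Brouwer's theorem and uses them for optimization, on Hadamard manifolds with a full subgradient oracle. In our setting the query set need not be a manifold and the gradient cannot be observed.

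Asking a decision maker to compare Pareto-optimal solutions is a long-standing approach in interactive multiobjective optimization; see Zionts and Wallenius~\cite{zw} and the convex cones of Korhonen, Wallenius and Zionts~\cite{kwz}. Theorem~\ref{thm:upper} applies, after normalization, to any compact convex set of attainable objective vectors, and the instance in Corollary~\ref{cor:tight} is a multiobjective linear program. For such sets and general concave utilities, we know of no earlier polynomial upper bound or exponential lower bound on the number of questions. The NAUTILUS method~\cite{nautilus} shows dominated points for behavioral reasons. Our lower bound gives an information-theoretic reason for doing so.

\section{Conclusion}

Comparisons between cost-sensitive Bayes classifiers suffice to find a near-optimal classifier with polynomially many queries, for any number of classes, when the metric is smooth in the sense of Definition~\ref{def:smooth}. For nonsmooth convex metrics, refusing to test dominated classifiers can have an exponential price. We do not know whether the smooth case can be solved in polynomial time, or whether $d^3$ is the right order. For nonsmooth metrics, the dependence on $\eps$ at fixed $k$ is open, as is the gap between $2^{\Omega(k)}$ and $2^{O(k^2)}$ when all classifiers are allowed.

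\appendix
\section{Proofs for Smooth Metrics}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
The objectives defining $v(\theta)$ and $\Pi(z)$ are strictly convex in $c$ and jointly continuous in $c$ and the parameter. Since $\C$ is compact and convex, their minimizers are unique and depend continuously on the parameter. Hence the probe is continuous.

On $\C$ we have $0\le\psi\le\frac32$ and $\nabla\psi\in[1,2]^d$. The optimality condition for $v$ reads
\begin{equation}\label{eq:opt}
\langle w,c-v\rangle\ge0\ \text{ for all } c\in\C,\qquad\text{where } w=\theta+\gamma\nabla\psi(v)\in[\gamma,2]^d.
\end{equation}
So $v$ is Bayes for $w$. Likewise $p=\Pi(z)$ is Bayes for $\xi+\gamma t\nabla\psi(p)$, where $\xi$ is a suitable subgradient of $\|(\cdot-z)_+\|$ at $p$. All such subgradients lie in $[0,1]^d$, so these costs are strictly positive.

(a) Let $z=v+t(y-v)$, which lies in $\C$, and let $p=\Pi(z)$. Comparing the objective at $p$ and at $z$ gives $\|(p-z)_+\|\le\gamma t\psi(z)\le2\gamma t$. Now use $u-(y-v)=(p-z)/t$.

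(b) By (a), $\|u_+\|\le\|(y-v)_+\|+2\gamma\le2$. Taking $c=v+tu$ in \eqref{eq:opt} gives $\langle w,u\rangle\ge0$. Therefore
\[
\gamma\|u_-\|\le\langle w,u_-\rangle\le\langle w,u_+\rangle\le4,
\]
and $\|u\|\le2+4/\gamma\le5/\gamma$.

(c) We have $\langle\theta,u\rangle=\langle w,u\rangle-\gamma\langle\nabla\psi(v),u\rangle\ge-2\gamma\|u_+\|\ge-4\gamma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:center}]
Let $E(\theta,g)=\{y\in S:\langle g,u(\theta,y)\rangle\ge-4\gamma\}$. For $g\in[0,1]^d$ put
\[
O_g=\{\theta\in[0,1]^d:|E(\theta,g)|<|S|/(d+1)\}.
\]
The condition $y\notin E(\theta,g)$ is a strict inequality for a continuous function of $\theta$. Hence $O_g$ is open in the cube.

Suppose that no $\theta$ is central. Then the sets $O_g$ cover the cube. Take a finite subcover $O_{g_1},O_{g_2},\dots$ and a continuous partition of unity $\lambda_1,\lambda_2,\dots$ subordinate to it. The map $\theta\mapsto\sum_i\lambda_i(\theta)g_i$ sends the cube continuously into itself, so by Brouwer's theorem it has a fixed point $\theta^*$.

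By Carath\'eodory's theorem, $\theta^*$ is a convex combination of at most $d+1$ of the $g_i$ with $\lambda_i(\theta^*)>0$. For each of these, $|E(\theta^*,g_i)|<|S|/(d+1)$. So some $y\in S$ lies in none of these sets. Averaging the inequalities $\langle g_i,u(\theta^*,y)\rangle<-4\gamma$ gives $\langle\theta^*,u(\theta^*,y)\rangle<-4\gamma$. This contradicts Lemma~\ref{lem:probe}(c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compress}]
Start with $A$ empty. Scan the sequence, and append the current vector to $A$ if it is not in $Z(A)$. Appending only enlarges $Z(A)$, and the enlarged set contains the new vector (take all $\alpha_i=1$). So the final $Z(A)$ contains the sequence.

Suppose that $A$ reaches length $m$. Put $z_i=a_i-a_{i-1}$ for $i\le m$. We claim that the $2^m$ subset sums of $z_1,\dots,z_m$ are pairwise more than $\gamma$ apart. Otherwise, take two different subsets whose sums are within $\gamma$, and let $j$ be the largest index lying in exactly one of them. Then $z_j=\sum_{i<j}\nu_iz_i+e$, with $\nu_i\in\{-1,0,1\}$ and $\|e\|\le\gamma$. It follows that
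\[
a_j=\sum_{i<j}(1+\nu_i)z_i+e\in Z(a_1,\dots,a_{j-1}),
\]
so $a_j$ would not have been appended. This proves the claim.

All the subset sums have norm at most $2mR$. Comparing volumes of balls gives $2^m\le(1+4mR/\gamma)^d$. Write $K=dR/\gamma\ge20$. Then $m\le5d\log_2K\le5dK$, so $1+4mR/\gamma\le21K^2<K^4$. But $2^m\ge K^{4d}$ by the choice of $m$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:list}]
Draw the $M$ entries independently and uniformly from $U$. There are at most $(M+1)^{2m}$ ways to choose the two sequences of positions that define $A$ and $B$. Fix one, and condition on the entries in those positions. If $Z(A)\cup Z(B)$ contains less than half of $U$, it contains all the other entries with probability at most $2^{-(M-2m)}$.

So the list fails to be representative with probability at most $(2M+2)^{2m}2^{-M}$. This is less than $1$, because $m\ge5$ gives $2^{M/(2m)}\ge m^4>2M+2$.
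\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:screen}]
Let $g^*=\nabla\phi(v)$, and let $G$ denote the final set.

\emph{Step 1: $g^*\in G$.} Suppose that $u$ beats $u'$. Both have norm at most $R$ by Lemma~\ref{lem:probe}(b). By \eqref{eq:winner} and \eqref{eq:smooth},
\[
t\langle g^*,u\rangle-\beta t^2R^2\le t\langle g^*,u'\rangle+\beta t^2R^2+\eps_\Omega.
\]
Hence $\langle g^*,u'-u\rangle\ge-2\beta tR^2-\eps_\Omega/t\ge-\delta$.

\emph{Step 2: discarded candidates are not much better than $v$.} Let $y\in D$. By Step~1 and Lemma~\ref{lem:probe}(a),
\[
\langle g^*,v-y\rangle=-\langle g^*,u_y\rangle+\langle g^*,u_y-(y-v)\rangle\le(6d+4)\gamma+2\gamma.
\]
Now \eqref{eq:pseudo} gives $\phi(v)-\phi(y)\le6\kappa(d+1)\gamma=\eps/2$.

\emph{Step 3: most probes receive a one-sided bound.} In the output of merge sort, every entry has beaten its successor in some comparison, even if the answers are inconsistent. To see this by induction, consider two consecutive outputs of a merge. Either they were consecutive in one of the two merged lists, or they were the heads of the two lists when the first of them was output.

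Consequently, if $u$ precedes $u'$ in a sorted list, then $\langle g,u'-u\rangle\ge-M\delta$ for all $g\in G$. Since $2mM\delta=\gamma$ and $G\subseteq[0,1]^d$, the sequences $A$ and $B$ of each pass satisfy
\[
\langle g,z\rangle\ge-2\gamma\ \text{ for } z\in Z(A),\qquad
\langle g,z\rangle\le2\gamma\ \text{ for } z\in Z(B),\qquad\text{for all }g\in G.
\]
The set $Z(A)\cup Z(B)$ contains the representative list, so each pass removes at least half of $U$. At the end, $|U|\le|S|/(2d+2)$. Every $y\in S\setminus U$ satisfies
\begin{equation}\label{eq:onesided}
\min_{g\in G}\langle g,u_y\rangle\ge-2\gamma\qquad\text{or}\qquad\max_{g\in G}\langle g,u_y\rangle\le2\gamma.
\end{equation}

\emph{Step 4: many candidates are discarded.} The set $G$ is nonempty, compact and convex. Let $\bar g$ be its centroid, taken within its affine hull. The Minkowski--Radon inequality~\cite{bf} states that, for every linear function $f$,
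\begin{equation}\label{eq:radon}
f(\bar g)-\min_Gf\le d\big(\max_Gf-f(\bar g)\big).
\end{equation}
Because $\theta$ is central, at least $|S|/(d+1)$ candidates satisfy $\langle\bar g,u_y\rangle\ge-4\gamma$. At least $|S|/(2d+2)$ of them lie outside $U$. Let $y$ be one of these. If the first alternative of \eqref{eq:onesided} holds, then $y\in D$. If the second holds, then \eqref{eq:radon} gives
\[
\min_{g\in G}\langle g,u_y\rangle\ge(d+1)\langle\bar g,u_y\rangle-2d\gamma\ge-(6d+4)\gamma,
\]
and again $y\in D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(i) Every vector shown is an anchor $v$ or has the form $v+tu$ for a probe $u$. Lemma~\ref{lem:probe} applies to both.

(iii) By a volume comparison, the initial set has at most $(1+8/\eps)^d\le(9/\eps)^d$ elements. A central $\theta$ exists in every round by Proposition~\ref{prop:center}. By Proposition~\ref{prop:screen}, the number of rounds is
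\[
T\le1+(2d+2)\,d\ln(9/\eps)=O(d^2L).
\]
Each round has $O(\log d)$ passes, and each pass makes $O(M\log M)$ comparisons. Since $m=O(dL)$, we have $M\log M=O(dL\log^2(dL))$. The final selection adds $T-1$ comparisons.

(ii) By maximality, the initial set contains a point $y$ within $\eps/4$ of a minimizer of $\phi$. This point is discarded in some round. By Proposition~\ref{prop:screen}, the anchor $v$ of that round satisfies
\[
\phi(v)\le\phi(y)+\eps/2\le\min_\C\phi+3\eps/4.
\]
In the final selection, repeated use of \eqref{eq:winner} gives $\phi(\hat c)\le\phi(v)+T\eps_\Omega$. We have $m\ge4d\ln(9/\eps)$ and $M\ge2d+2$, so $T\le mM$. Hence $T\eps_\Omega\le mM\delta=\gamma/2\le\eps/4$, and $\hat c$ is $\eps$-optimal. It is Bayes for the returned costs by Lemma~\ref{lem:probe}.
\end{proof}

\section{Proofs of the Lower Bounds}

\begin{proof}[Proof of Proposition~\ref{prop:acyclic}]
Let $c=c(h)$, and suppose that $h_{ij}\ge\mu>0$ on all edges of a simple directed cycle in $[n]$. For each edge $(i,j)$ of the cycle, lower $h_{ij}$ by $\mu$ and raise $h_{ii}$ by $\mu$. All row sums and column sums of $h$ are unchanged, so the result is a classifier with the same entries $c_{0j}$. By \eqref{eq:errors}, the entries $c_{ij}$ on the cycle decrease and no other error changes. So $c$ is dominated.
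\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:monotone}]
For a label $j$ in block $l$, let $\pi_j$ be the length of a shortest directed path from the head of $\sigma_l$ to $j$. The path may use any ordered pairs within the block. Then $\pi_j\in[0,2]$, and
\[
0\le\ell_{ij}+\pi_i-\pi_j\le4\qquad\text{for all distinct } i,j\in[n].
\]
The lower bound is the triangle inequality when $i$ and $j$ share a block, and it follows from $\ell_{ij}=2$ otherwise.

If $(i,j)=\sigma_l$, then $\pi_j=0$, and a shortest path from $j$ to $i$ forms a cycle with $\sigma_l$. So (F1) gives the stronger bound $\ell_{ij}+\pi_i-\pi_j\ge2$. Therefore the following costs, defined for distinct $i,j\in[n]$, all lie in $[0,1]$:
\[
\theta^{\sigma,I}_{ij}=\tfrac14\big(\ell_{ij}+\pi_i-\pi_j-2\cdot\mathbf 1[(i,j)=\sigma_l\text{ for some }l\in I]\big),
\qquad
\theta^{\sigma,I}_{0j}=\theta^{\sigma,I}_{j0}=\tfrac14\pi_j.
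\]

The rows of $h$ sum to one. So \eqref{eq:errors} gives, for every $c\in\C$ and $j\in[n]$,
\[
c_{0j}+c_{j0}+\sum_{i\in[n]\setminus\{j\}}(c_{ji}-c_{ij})=\frac1{2n}.
\]
Multiply by $\pi_j/4$ and sum over $j$. The result says that the terms of $\langle\theta^{\sigma,I},c\rangle$ involving $\pi$ add up to the constant $\tau_\sigma=\sum_j\pi_j/(8n)$. Hence
\[
\langle\theta^{\sigma,I},c\rangle-\tau_\sigma=\phi_0(c)-\frac12\sum_{l\in I}c_{\sigma_l}.
\]
Taking the maximum over $I$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In the classifiers below, all probability not mentioned is placed on the diagonal entries $h_{ii}$.

(i) Let $h^\circ$ put probability $\frac14$ on every arc and $\frac1{16}$ on one fixed pair of length $2$. For an arc $e$, let $h^e$ put probability $\frac14$ on every arc other than $e$. By \eqref{eq:errors} and \eqref{eq:hard},
\[
\phi_\sigma(c(h^e))-\phi_\sigma(c(h^\circ))=\frac{2\cdot\mathbf 1[e\in\sigma]-\ell_e-\frac12}{32n}.
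\]
Since $\ell_e\in\{0,1\}$, this is at least $1/(64n)$ if $e\in\sigma$, and at most $-1/(64n)$ otherwise. As $64n=384s$, one comparison for each of the $9s$ arcs determines $\sigma$.

(ii) Choose $\sigma$ uniformly at random, and put $\zeta=e^{-2s/2025}$. By Hoeffding's inequality, a sum of $s$ independent indicators exceeds its mean by more than $s/45$ with probability at most $\zeta$. The same bound holds for falling short of the mean.

\emph{The optimum is usually negative.} The expected number of hidden arcs of length $1$ is $s/3$. With probability at least $1-\zeta$, there are at most $16s/45$ of them. Consider the classifier that puts probability $1$ on each hidden arc. It shows that in this event
\begin{equation}\label{eq:negative}
\min_\C\phi_\sigma\le\frac1{8n}\Big(\frac{16s}{45}-\frac{2s}5\Big)=-\frac1{1080}.
\end{equation}

\emph{A fixed admissible vector usually reveals nothing.} Let $c$ be admissible. By Proposition~\ref{prop:acyclic} and (F2), each event $c_{\sigma_l}=0$ has probability at least $2/9$, and these $s$ events are independent. Since $\frac29-\frac15=\frac1{45}$, with probability at least $1-\zeta$ at least $s/5$ of them occur. The minimum in \eqref{eq:hard} is then zero, so
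\begin{equation}\label{eq:silent}
\phi_\sigma(c)=\phi_0(c)\ge0.
\end{equation}

\emph{Conclusion.} Fix the random seed of the procedure, and run it with answers and values taken from $\phi_0$. This run does not depend on $\sigma$. It shows at most $2N$ admissible vectors and returns some $\hat c$. Fix an admissible $c'\le\hat c$.

With probability at least $1-(2N+2)\zeta$, inequality \eqref{eq:negative} holds, and \eqref{eq:silent} holds for $c'$ and for every vector shown. In that event, induction on the queries shows that the run against $\phi_\sigma$ is the same as the run against $\phi_0$. By Proposition~\ref{prop:monotone}, its output satisfies $\phi_\sigma(\hat c)\ge\phi_\sigma(c')\ge0$. So the output is not $\frac1{2000}$-optimal.

Averaging over the seed, the probability of success is at most $(2N+2)\zeta$. It is at least $\frac12$ by assumption, so $N\ge1/(4\zeta)-1$.
\end{proof}

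\begin{proof}[Proof of Corollary~\ref{cor:tight}]
For the upper bound, take an $\eps$-net of $\C$ with at most $(1+2/\eps)^d$ points. Replace each point by an admissible vector below it, and find the best of these by successive comparisons.

For the lower bound, let $d\ge75$, and let $s$ be the largest multiple of $5$ with $15s\le d$. Then $d\le30s$. In the problem of Section~\ref{sec:hardmetric}, allow only classifiers with $h_{ij}=0$ unless $j=i$ or $(i,j)$ is an arc. This family is closed under the operation in the proof of Proposition~\ref{prop:acyclic}, and it contains the classifier used in \eqref{eq:negative}. So the proof of Theorem~\ref{thm:lower}(ii) applies to it unchanged.

The error vectors of this family form a polytope supported on $15s$ coordinates: the $9s$ arcs and the $6s$ entries $c_{0j}$. Each coordinate is at most $3/(2n)=1/(4s)$, since every label has at most two incoming arcs. Keep these coordinates, scale by $\frac18$ and pad with zeros. This gives a polytope in $[0,1/d]^d$.

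Now let $X=Y$ be uniform on $k$ classes, where $d=k^2-k$. Every point of $[0,1/d]^d$ is then the error vector of a randomized classifier. So the scaled polytope is the feasible set of a convex model family. Scaling preserves admissibility, and it divides all differences in worst-case cost by $8$. The lower bound $2^{\Omega(s)}=2^{\Omega(d)}$ therefore holds at accuracy $1/16000$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Define
\[
\phi_{\sigma,\beta}(c)=\frac1\beta\ln\Bigg(\binom{s}{s/5}^{-1}\sum_Ie^{\beta\langle\theta^{\sigma,I},c\rangle}\Bigg)-\tau_\sigma.
\]
Its gradient is a weighted average of the vectors $\theta^{\sigma,I}$, so it lies in $[0,1]^d$. Its second derivative in a direction $z$ is $\beta$ times the variance of $\langle\theta^{\sigma,I},z\rangle$ under the same weights, so it lies in $[0,\beta\|z\|^2]$. Thus $\phi_{\sigma,\beta}$ is convex and $(\beta,1)$-smooth. Since $\ln\binom s{s/5}\le s$,
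\[
\phi_\sigma-s/\beta\le\phi_{\sigma,\beta}\le\phi_\sigma.
\]

Let the oracle answer according to $\phi_0$ whenever the noise model permits this, and truthfully otherwise. As in the proof of Theorem~\ref{thm:lower}(ii), fix the seed and run the procedure against $\phi_0$. For each vector shown, fix an admissible vector within distance $\rho$ of it. Also fix an admissible $c'\le\hat c$. With probability at least $1-(2N+2)\zeta$, inequality \eqref{eq:negative} holds and \eqref{eq:silent} holds for all these admissible vectors. Assume this event.

The functions $\phi_\sigma$ and $\phi_0$ are $1$-Lipschitz. So every vector $c$ shown satisfies
\[
|\phi_{\sigma,\beta}(c)-\phi_0(c)|\le s/\beta+2\rho.
\]
If $\phi_0$ and $\phi_{\sigma,\beta}$ answer one of the queries differently, then the two values of $\phi_{\sigma,\beta}$ differ by at most $2s/\beta+4\rho<\eps_\Omega$. The oracle therefore answers according to $\phi_0$ throughout, and the output is $\hat c$. Finally,
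\[
\phi_{\sigma,\beta}(\hat c)-\min_\C\phi_{\sigma,\beta}\ \ge\ \phi_\sigma(c')-\frac s\beta+\frac1{1080}\ \ge\ \frac1{1080}-\frac1{2500}\ >\ \frac1{2000}.
\]
The bound on $N$ follows as before.
\end{proof}

\end{document}
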